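# A Short Proof That One Parity Explanation Refutes a Parity Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parity explanations are a method for analyzing conflicts in SAT solvers that handle xor-clauses. Laitinen, Junttila and Niemelä proved that, under suitable assumption literals, unit propagation and a single parity explanation refute the xor-clauses of any connected graph of odd total charge. Some of these formulas are exponentially hard for resolution. This paper gives a simpler proof, which repeats one operation: an assumption is replaced by a derivation from an unused clause. No spanning tree has to be chosen and no paths have to be counted. The same argument applies to every unsatisfiable conjunction of non-constant xor-clauses. In this general case the derivation may both assume and derive a variable, so it need not correspond to a solver run.

## 1 Introduction

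Clause learning SAT solvers produce resolution proofs, and resolution is poorly suited to parity constraints. The standard examples are Tseitin's formulas [6], which attach a linear equation modulo 2 to each vertex of a graph. Adding up the equations gives a contradiction at once, yet on suitable graphs every resolution refutation is exponentially long [7].

The DPLL(XOR) framework [2] hands such constraints to a separate reasoning module. Laitinen, Junttila and Niemelä [3] equipped it with *parity explanations*, in which an assumption that is used twice cancels. Their key result [3, Thm. 3] says that one such explanation refutes the Tseitin formula of any connected graph of odd charge, even if the module performs only unit propagation.

In this paper we give a simpler proof of that theorem. We start with a derivation that uses one vertex equation and bring in the others one at a time, each in place of an assumption. The only requirement on the conclusion is that it contains no variables; it may be true or false along the way. When all the equations have been used, one addition shows both that the conclusion is false and that its explanation is trivial. We then apply the same argument to general conjunctions of xor-clauses. Both theorems are proved in the appendix, without using any result of the papers cited.

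**Related work.** The proof in [3] fixes a spanning tree, assumes the variables outside it, and propagates while removing the leaves of the tree. It then evaluates the explanation by counting the paths from each assumption to the conflict and determining the parity of the number of inference steps. Our induction replaces all of these steps. It relies on the reading of propagation as addition, which is the central idea of [3], and on Tseitin's observation that the vertex equations sum to a contradiction. Replacing a literal by its reason is the usual step of conflict analysis [5]. Here it is used to construct a derivation rather than to analyze a given one.

In [4, Thm. 3], the authors of [3] extend their theorem to conjunctions in which each variable occurs in at most three xor-clauses. We borrow the additive notation of that paper, and in Sect. 5 we obtain the conclusion of its theorem without the bound on occurrences. Our comparison with [4] concerns the statement only. Beame and Sun [1] show that a clause learning algorithm with nondeterministic decisions and restarts polynomially simulates resolution over parities. Their algorithm branches on equations and uses linear algebra in propagation, neither of which is available in the system studied here.

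## 2 Preliminaries

We write an *xor-clause*, or just *clause*, as an equation $x_1\oplus\dots\oplus x_n=p$ with distinct variables $x_i$ and $p\in\{0,1\}$. The two *constant* clauses are $(0=0)$, denoted by $\top$, and $(0=1)$, denoted by $\bot$. The *unary* clauses $(x=1)$ and $(x=0)$ are the literals $x$ and $\neg x$.

The *sum* $C+D$ is obtained by adding the two equations modulo 2. In the notation of [3] it is $C\oplus D\oplus\top$. Addition is associative and commutative, with $C+\top=C$ and $C+C=\top$. Under any truth assignment, $C+D$ is true exactly when $C$ and $D$ have the same truth value. In particular, a sum of true clauses is true.

## 3 Unit propagation and parity explanations

We recall the definitions of [3]. The two propagation rules of the system UP, one for each polarity, can be written together as

$$
\frac{U\qquad C}{U+C}\qquad\text{where $U$ is unary and its variable occurs in $C$.}
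$$

The step *removes* that variable from $C$ by substituting its value. Right-hand sides play no part in deciding whether a step is legal.

Let $\phi$ be a conjunction of clauses, and fix a consistent set of literals, called *assumptions*. A *UP-derivation* is a finite directed acyclic graph whose nodes $u$ are labeled with clauses $L(u)$. An input node is either a *clause input*, labeled with a clause of $\phi$, or an *assumption input*, labeled with an assumption. Every other node is obtained from its two predecessors by the rule. A derivation containing $\bot$ is a *UP-refutation*.

A *cut* for a non-input node $v$ is a partition $W=(N_a,N_b)$ of the nodes such that $v\in N_b$ and all inputs with a path to $v$ lie in $N_a$. The *parity explanation* $\mathit{Expl}_\oplus(v,W)$ is $f(v)$, where

- $f(u)=\top$ for a clause input $u$,
- $f(u)=L(u)$ for an assumption input $u$ or a non-input node $u\in N_a$, and
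- $f(u)=f(u_1)+f(u_2)$ for a non-input node $u\in N_b$ with predecessors $u_1,u_2$.

We need only derivations that are trees, and only the *furthest cut*, in which $N_a$ is the set of leaves. For such a tree $T$, let $\mathit{Root}(T)$ be the label of the root and $\mathit{Expl}(T)$ its parity explanation. Both $L$ and $f$ are computed by addition. Hence, counting repetitions, $\mathit{Root}(T)$ is the sum of all the leaves and $\mathit{Expl}(T)$ is the sum of the assumption leaves. Therefore

$$
\mathit{Root}(T)=\mathit{Expl}(T)+(\text{the sum of the clause leaves of }T).\tag{1}
$$

This also shows that the explanation is sound: $\phi\models \mathit{Expl}(T)\Leftrightarrow\mathit{Root}(T)$.

## 4 One explanation refutes a parity graph

A *parity graph* is a finite connected graph $G=\langle V,E\rangle$ without loops, whose edges are distinct variables and whose vertices $u$ have charges $c(u)\in\{0,1\}$. The clause $\alpha(u)$ states that the edges at $u$ sum to $c(u)$. We put $\operatorname{xorclauses}(G)=\bigwedge_{u\in V}\alpha(u)$.

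We suppose that $G$ has an edge. Otherwise a graph of odd charge has the single clause $\bot$, an input with $f$-value $\top$, and there is nothing to derive.

**Theorem 1** ([3, Thm. 3]). *For every parity graph $G$ of odd total charge, $\operatorname{xorclauses}(G)$ has a UP-refutation from positive assumption literals in which a node labeled $\bot$ has the parity explanation $\top$ under the furthest cut. This explanation certifies that $\operatorname{xorclauses}(G)\models(\top\Leftrightarrow\bot)$. The refutation has $2|E|-|V|+1$ steps.*

The whole proof can be seen on a triangle.

*Example 1.* Take the clauses $A=(x\oplus y=0)$, $B=(x\oplus z=1)$ and $C=(y\oplus z=0)$, and allow the assumptions $x,y,z$. We write trees as bracketed sums. First remove both variables from $A$. Then replace the assumption $x$ by $B+z$, and finally the assumption $y$ by $C+z$.

| Tree | Root | Explanation |
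|---|---|---|
| $(A+x)+y$ | $\top$ | $x+y$ |
| $(A+(B+z))+y$ | $\bot$ | $z+y$ |
| $(A+(B+z))+(C+z)$ | $\bot$ | $z+z=\top$ |

The subtree $B+z$ derives $\neg x$, although it replaces $x$. This does no harm, because either literal removes the variable $x$ from $A$. ♣

The separation from resolution in [3] combines Theorem 1 with Urquhart's lower bound [7, Thm. 5.7]. That bound provides parity graphs of bounded degree and odd charge whose CNF translations have size $O(n)$ and require resolution refutations of size $2^{\Omega(n)}$. It is not needed for Theorem 1, and we do not reprove it.

## 5 General conjunctions of xor-clauses

In the proof of Theorem 1, connectivity serves only to find an unused clause that shares a variable with the sum of the used ones. In a general conjunction, such a clause can be found by working inside a minimal contradictory subset.

**Theorem 2.** *Let $\phi$ be a conjunction of non-constant xor-clauses. Let $l_1,\dots,l_k$, $k\ge0$, be literals on distinct variables such that $\phi\land l_1\land\dots\land l_k$ is unsatisfiable, and let $y_1,\dots,y_m$ be the remaining variables of $\phi$. Then there is a tree-like UP-derivation $T$ from $\phi$ and the assumptions $l_1,\dots,l_k,y_1,\dots,y_m$ such that $\mathit{Root}(T)=\bot$ and $\mathit{Expl}(T)$ is a sum of some of the $l_i$. In particular, $\mathit{Expl}(T)=\top$ if $k=0$. The number of steps is at most the number of variable occurrences in $\phi$.*

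The case $k=0$ corresponds to the part of [4, Thm. 3] on unsatisfiable conjunctions. The part on implied clauses corresponds to choosing $l_1,\dots,l_k$ to falsify a clause implied by $\phi$.

The derivation in Theorem 2 may assume a variable in one place and derive it in another, possibly with the opposite value. The definition of UP-derivations permits this, but a solver that records one reason per variable does not build such derivations. Theorem 2 is therefore a statement about the deduction system only. For parity graphs the issue does not arise, as the remark in the appendix shows.

## 6 Conclusions

A parity graph of odd charge can be refuted by repeatedly replacing an assumption with a derivation from a new clause. The identity (1) supplies the assumption to be replaced, and at the end it determines both the conclusion and its explanation. At the level of UP-derivations, the argument needs no bound on how often a variable occurs.

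## References

1. Beame, P., Sun, G.: Extending CDCL to disjunctions of parity equations. In: SAT 2026. Extended version: arXiv:2605.15002
2. Laitinen, T., Junttila, T., Niemelä, I.: Extending clause learning DPLL with parity reasoning. In: ECAI 2010
3. Laitinen, T., Junttila, T., Niemelä, I.: Conflict-driven XOR-clause learning. In: SAT 2012. Extended version: arXiv:1407.6571
4. Laitinen, T., Junttila, T., Niemelä, I.: Simulating parity reasoning. In: LPAR-19 (2013). Extended version: arXiv:1311.4289
5. Marques-Silva, J.P., Sakallah, K.A.: GRASP: A search algorithm for propositional satisfiability. IEEE Transactions on Computers **48**(5) (1999) 506–521
6. Tseitin, G.S.: On the complexity of derivation in propositional calculus. In: Studies in Constructive Mathematics and Mathematical Logic, Part II (1968)
7. Urquhart, A.: Hard examples for resolution. Journal of the ACM **34**(1) (1987) 209–219

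## A Proofs

**Theorem 1.** *For every parity graph $G$ of odd total charge, $\operatorname{xorclauses}(G)$ has a UP-refutation from positive assumption literals in which a node labeled $\bot$ has the parity explanation $\top$ under the furthest cut. This explanation certifies that $\operatorname{xorclauses}(G)\models(\top\Leftrightarrow\bot)$. The refutation has $2|E|-|V|+1$ steps.*

*Proof.* Allow every variable as a positive assumption. For $S\subseteq V$, call a derivation tree an *$S$-tree* if its root is constant and its clause leaves are the $\alpha(u)$ with $u\in S$, each used once. Removing all the variables of one clause $\alpha(u)$ by assumptions gives a $\{u\}$-tree.

Given an $S$-tree with $\emptyset\ne S\ne V$, take an edge $x$ from $S$ to a vertex $w\notin S$; one exists because $G$ is connected. The variable $x$ occurs in exactly one clause leaf and not in the root, so by (1) there is an assumption leaf $x$. Removing all the other variables of $\alpha(w)$ by assumptions derives $x$ or $\neg x$. Put this derivation in place of that leaf and recompute the labels on the path to the root. Only right-hand sides can change, so every step remains legal and we have an $(S\cup\{w\})$-tree.

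By induction there is a $V$-tree $T$. Its clause leaves sum to $\bot$, since every edge has two ends and the total charge is odd. Thus (1) reads

$$
\mathit{Root}(T)=\mathit{Expl}(T)+\bot .
$$

Hence $\mathit{Expl}(T)$ is constant. Being a sum of assumptions, it is true when all variables are true. So $\mathit{Expl}(T)=\top$ and $\mathit{Root}(T)=\bot$, and soundness gives $\operatorname{xorclauses}(G)\models(\top\Leftrightarrow\bot)$.

The first vertex $u$ contributes $\deg(u)$ steps and each later vertex $w$ contributes $\deg(w)-1$, for a total of $2|E|-|V|+1$. ∎

*Remark.* When the edge $x$ is chosen, only one of its ends has been used, so the replaced leaf is the only assumption leaf $x$. No later replacement creates another. After unused assumptions are discarded, each variable is therefore either assumed or propagated from a single clause, and never both. The edge at a vertex of degree one is always chosen, so no remaining assumption coincides with a clause of the formula. The chosen edges form a spanning tree, and the final refutation has the same form as the one in [3]. The induction uses none of these facts.

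**Theorem 2.** *Let $\phi$ be a conjunction of non-constant xor-clauses. Let $l_1,\dots,l_k$, $k\ge0$, be literals on distinct variables such that $\phi\land l_1\land\dots\land l_k$ is unsatisfiable, and let $y_1,\dots,y_m$ be the remaining variables of $\phi$. Then there is a tree-like UP-derivation $T$ from $\phi$ and the assumptions $l_1,\dots,l_k,y_1,\dots,y_m$ such that $\mathit{Root}(T)=\bot$ and $\mathit{Expl}(T)$ is a sum of some of the $l_i$. In particular, $\mathit{Expl}(T)=\top$ if $k=0$. The number of steps is at most the number of variable occurrences in $\phi$.*

*Proof.* Let $\tau$ be the assignment that makes all the assumptions true, and write $\Sigma S$ for the sum of a set $S$ of clauses. By Gaussian elimination, $\bot$ is a sum of some clauses of $\phi$ and some of the $l_i$. So there is a set $M$ of clauses of $\phi$ such that $\Sigma M$ contains no $y_j$ and is false under $\tau$. Take a minimal such $M$. It is nonempty, because the empty sum is $\top$.

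For $S\subseteq M$, an $S$-tree is now a tree with a constant root whose clause leaves are the members of $S$, each used once. As before, one exists for every singleton $S$.

Suppose we have an $S$-tree with $\emptyset\ne S\ne M$. Then $\Sigma S$ contains some $y_j$. Otherwise neither $\Sigma S$ nor $\Sigma(M\setminus S)$ would contain any $y_j$, and one of them would be false under $\tau$, contrary to minimality. By (1), the tree has an assumption leaf $y_j$. Since $y_j$ cancels in $\Sigma M$, it occurs in some $C\in M\setminus S$. Replacing the leaf by a derivation of $y_j$ or $\neg y_j$ from $C$, as in the previous proof, gives an $(S\cup\{C\})$-tree.

We arrive at an $M$-tree $T$, for which $\mathit{Root}(T)=\mathit{Expl}(T)+\Sigma M$. Under $\tau$ the first summand is true and the second is false, so the constant $\mathit{Root}(T)$ is $\bot$. Then $\mathit{Expl}(T)=\Sigma M+\bot$ contains no $y_j$. Being a sum of assumptions, it is a sum of some of the $l_i$. Each clause of $M$ contributes at most one step for each of its variables. ∎
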